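\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}

\newtheorem{Thm}{Theorem}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Z}{\mathbb{Z}}

\title{A Counting Proof of the Linear Time Response Time Formula for Harmonic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider preemptive fixed-priority scheduling of sporadic tasks on one processor, with integer parameters, constrained deadlines, harmonic periods and higher-priority utilization below one. For jitter-free systems, Nguyen, Grass and Jansen showed that the least solution of the response time equation is given by an iteration with one step per task, taken in order of period. We give a short proof of their theorem by counting. Once its denominators are cleared, the iteration records the position of one time slot in a chain of nested lists of free slots. The same count yields their extension to constrained release jitter. It also solves the equation for arbitrary non-negative integer jitters with $\mathcal O(n^2)$ arithmetic operations, where $n$ is the number of tasks.
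\end{abstract}

\section{Introduction}

Before a hard real-time system is put to use, one has to know that none of its jobs can miss a deadline. For sporadic tasks with constrained deadlines that share one processor under preemptive fixed priorities, this is decided by \emph{response time analysis} \cite{JP,Aud}. For each task one finds the least solution of a fixed point equation and compares it with the deadline.

Finding this solution is NP-hard in general \cite{ER}. It becomes easy when the periods are \emph{harmonic}, that is, when of any two periods one divides the other. For this case, in the absence of release jitter, Nguyen, Grass and Jansen \cite[Theorem~1]{NGJ} found a formula that evaluates just one ceiling for each task of higher priority. We show that their formula counts free time slots, and that this observation is enough to prove it. We then apply the same count to systems with jitter.

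\subsection{Related work}

Liu and Layland \cite{LL} showed that, without jitter, the worst case arises when all tasks are released together. Joseph and Pandya \cite{JP} described the resulting response time by a fixed point equation, and Audsley et al.\ \cite{Aud} included release jitter.

Bonifaci et al.\ \cite{Bon} gave a polynomial algorithm for jitter-free harmonic tasks. It passes from the longest period to the shortest and uses binary search to find, for each task, the period that contains the response time. Xu, Cervin and \AA rz\'en \cite{Xu} exploited the repetition of the rate monotonic schedule of harmonic tasks from one period to the next, again with a binary search.

Nguyen, Grass and Jansen \cite{NGJ} removed the search. Their proof replaces the ceilings in the equation by linear terms and restores them one at a time, which produces $n$ fixed point problems. Six lemmas, among them an identity for nested ceilings quoted from earlier work, then show that each least fixed point is one iteration step away from the previous one. We know of no other argument for the formula. (Our comparisons refer to the preprint \cite{NGJ}; we have not seen the conference version \cite{NGJ2}.)

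The paper \cite{NGJ} also treats jitters that satisfy a system of integer constraints, which it solves heuristically. Deppert, Jansen and Klein \cite{DJK} gave an exact linear time method for that system. Deppert and Jansen \cite{DJ} handled all jitters bounded by the periods, using $\mathcal O(n^2\log T_{\max})$ operations for harmonic periods up to $T_{\max}$. They take the jitter-free response time from \cite{Bon} or \cite{NGJ} and continue with a binary search over mixing set problems.

\subsection{This research}

Our main aim is a simpler proof of Theorem~1 of \cite{NGJ}. We let the tasks take their time slots in turn, shortest period first. By harmonicity, a task with execution time $C$ leaves the same number $S$ of free slots in each of its periods. So the $c$-th free slot after its turn was the $(c+C\ceil{c/S})$-th free slot before its turn. Up to scaling, this is one step of the formula. The proof needs no approximating equations, no comparison of their fixed points and no ceiling identity.

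Filling a schedule task by task is a familiar device (see, for example, \cite{MS}). The repetition of harmonic schedules is used in \cite{Xu}, and our check of minimality is the usual workload argument behind \cite{JP}. What we add is the identification of the scaled iterates of \cite{NGJ} with the positions of a single slot.

Our second aim is to carry the count over to harmonic systems with jitter. It gives the linear time formula of \cite{NGJ} whenever a solution of their jitter constraints is supplied. Without those constraints it gives an algorithm with $\mathcal O(n^2)$ arithmetic operations, which removes the logarithmic factor from the bound in \cite{DJ}.

\subsection{Organization}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:prel} states the theorem and clears its denominators, and Section~\ref{sec:proof} proves it. Section~\ref{sec:jitter}, on which that proof does not depend, deals with jitter.

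\section{System model and background}\label{sec:model}

There are $n$ tasks $\tau_1,\dots,\tau_n$. Task $\tau_i$ has an \emph{execution time} $C_i$, a \emph{relative deadline} $D_i$ and a \emph{period} $T_i$, with $C_i\le D_i\le T_i$. As in \cite{NGJ}, these are positive integers; rational values reduce to this case by a change of the time unit. We write
\[
U_i=\frac{C_i}{T_i},\qquad U_{a\ldots b}=\sum_{i=a}^{b}U_i,\qquad C_{a\ldots b}=\sum_{i=a}^{b}C_i,
\]
where empty sums are zero.

We analyze the task $\tau_n$ of lowest priority. Let $R_n$ be the least solution of
\begin{equation}\label{eq:fix}
t=C_n+\sum_{i=1}^{n-1}C_i\ceil{t/T_i}.
\end{equation}
In a jitter-free system, $\tau_n$ meets all its deadlines if and only if $R_n\le D_n$, and $R_n$ is then its \emph{worst-case response time} \cite{JP,Aud}. This is the reason for studying \eqref{eq:fix}, but our proofs concern the equation alone and use no cited result.

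The right-hand side of \eqref{eq:fix} is an integer and is at least $C_n+U_{1\ldots n-1}\,t$. Hence there is no solution $t\ge0$ unless $U_{1\ldots n-1}<1$, and in that case every solution is a positive integer.

\section{Preliminary results}\label{sec:prel}

The sum in \eqref{eq:fix} does not depend on the order of its terms. Whatever the priorities among $\tau_1,\dots,\tau_{n-1}$ may be, we can therefore number these tasks by non-increasing period. (This numbering is called $\pi$ in \cite{NGJ}.) Our assumptions then read
\begin{equation}\label{eq:ass}
T_j\mid T_i\quad\text{for } 1\le i<j\le n-1,\qquad U_{1\ldots n-1}<1 .
\end{equation}

\begin{Thm}[Nguyen, Grass and Jansen]\label{thm:main}
Assume \eqref{eq:ass}. Put $\widetilde R_n^{(0)}=C_n/(1-U_{1\ldots n-1})$ and, for $1\le i\le n-1$,
\begin{equation}\label{eq:iter}
\widetilde R_n^{(i)}=\widetilde R_n^{(i-1)}+
\frac{C_i\left(\bigl\lceil\widetilde R_n^{(i-1)}/T_i\bigr\rceil-\widetilde R_n^{(i-1)}/T_i\right)}{1-U_{i+1\ldots n-1}} .
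\end{equation}
Then $\widetilde R_n^{(n-1)}$ is the least solution of \eqref{eq:fix}.
\end{Thm}

To clear the denominators, set
\[
c_i=(1-U_{i+1\ldots n-1})\,\widetilde R_n^{(i)},\qquad S_i=(1-U_{i\ldots n-1})\,T_i .
\]
By \eqref{eq:ass}, each $S_i$ is a positive integer. We have $\widetilde R_n^{(i-1)}/T_i=c_{i-1}/S_i$, so multiplying \eqref{eq:iter} by its denominator gives
\begin{equation}\label{eq:int}
c_i=c_{i-1}+C_i\ceil{c_{i-1}/S_i}\qquad(1\le i\le n-1).
\end{equation}
This sequence starts at $c_0=C_n$ and ends at $c_{n-1}=\widetilde R_n^{(n-1)}$.

Note that $S_{n-1}=T_{n-1}-C_{n-1}$ and $S_i=(T_i/T_{i+1})S_{i+1}-C_i$ for $i<n-1$. For sorted tasks the whole computation thus takes $\mathcal O(n)$ operations, all of them on integers.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Call the positive integers \emph{slots}. The $k$-th \emph{window} of $\tau_i$ consists of the $T_i$ slots $t$ with $\ceil{t/T_i}=k$.

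\begin{proof}
Let $A_{n-1}$ be the increasing list of all slots. For $i=n-1,\dots,1$ in turn, let $\tau_i$ take the first $C_i$ slots of $A_i$ in each of its windows, and let $A_{i-1}$ be the list that remains. For each $j>i$, a window of $\tau_i$ is a union of $T_i/T_j$ windows of $\tau_j$. It therefore contains $T_i-\sum_{j=i+1}^{n-1}C_jT_i/T_j=C_i+S_i$ slots of $A_i$. So the step is possible, and it leaves exactly $S_i$ slots in every window.

Let $f$ be the $C_n$-th slot of $A_0$. We claim that $f$ is the $c_i$-th slot of $A_i$ for every $i$. This holds for $i=0$. If $f$ is the $c_{i-1}$-th slot of $A_{i-1}$, then it lies in window number
\begin{equation}\label{eq:win}
\ceil{f/T_i}=\ceil{c_{i-1}/S_i}
\end{equation}
of $\tau_i$. In this window and in each earlier one, $\tau_i$ has taken $C_i$ slots, all before $f$. Putting them back moves $f$ to position $c_{i-1}+C_i\ceil{c_{i-1}/S_i}=c_i$, as claimed.

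Since $A_{n-1}$ lists all slots, $f=c_{n-1}$. Summing \eqref{eq:int} over $i$ and using \eqref{eq:win} now shows that $f$ solves \eqref{eq:fix}. If $t$ is any solution, then at most $\sum_{i<n}C_i\ceil{t/T_i}=t-C_n$ of the first $t$ slots are taken. At least $C_n$ of them lie in $A_0$, and so $f\le t$.
\end{proof}

Table~\ref{tab:ex} shows the lists in an example.

\begin{table}[htbp]
\caption{Positions of the slots in each list for $(C_1,T_1)=(2,8)$, $(C_2,T_2)=(1,4)$ and $C_3=6$. Here $S_1=4$ and $S_2=3$. Read upwards, the bold column is the iteration $c_0=6$, $c_1=6+2\lceil 6/4\rceil=10$, $c_2=10+\lceil 10/3\rceil=14=R_3$.}
\label{tab:ex}
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|cccc|cccc|cccc|cccc|}
\hline
$A_2$&1&2&3&4&5&6&7&8&9&10&11&12&13&\textbf{14}&15&16\\
$A_1$&$\tau_2$&1&2&3&$\tau_2$&4&5&6&$\tau_2$&7&8&9&$\tau_2$&\textbf{10}&11&12\\
$A_0$&&$\tau_1$&$\tau_1$&1&&2&3&4&&$\tau_1$&$\tau_1$&5&&\textbf{6}&7&8\\
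\hline
\end{tabular}
\end{center}
\end{table}

\section{Systems with jitter}\label{sec:jitter}

Now let each task $\tau_i$ have an integer \emph{release jitter} $J_i\ge0$. Equation \eqref{eq:fix} is replaced by \cite{Aud}
\begin{equation}\label{eq:jit}
t=C_n+\sum_{i=1}^{n-1}C_i\,w_i(t),\qquad w_i(t)=\ceil{\frac{t+J_i}{T_i}} .
\end{equation}
As in Section~\ref{sec:model}, under \eqref{eq:ass} every solution is a positive integer.

\subsection{Constrained jitter}

The next theorem collects the exact formulas of \cite[Sections 5.1--5.4]{NGJ}. A jitter common to all tasks is the case $J_i=J$, $m_i=0$.

\begin{Thm}[Nguyen, Grass and Jansen]\label{thm:con}
Assume \eqref{eq:ass}, and let integers $J\ge0$ and $m_1,\dots,m_{n-1}$ be given such that
\[
J-C_{i+1\ldots n-1}\le J_i+m_iT_i\le J\qquad(1\le i\le n-1).
\]
Run \eqref{eq:int} from the initial value $c_0=C_n+J-\sum_{i<n}m_iC_i$. Then $c_{n-1}-J$ is the least solution of \eqref{eq:jit}.
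\end{Thm}

\begin{proof}
Since $m_iC_i\le U_iJ$, we have $c_0\ge C_n>0$. Put $\Delta_i=J-J_i-m_iT_i$, so that $0\le\Delta_i\le C_{i+1\ldots n-1}<T_i$. In the variable $u=t+J$, equation \eqref{eq:jit} reads
\begin{equation}\label{eq:shift}
u=c_0+\sum_{i=1}^{n-1}C_i\ceil{(u-\Delta_i)/T_i}.
\end{equation}
We use the lists of Section~\ref{sec:proof}. Let $v\in A_i$. The window of $\tau_i$ containing $v$ begins with a window of each $\tau_j$, $i<j<n$, and the $C_j$ slots that $\tau_j$ takes there precede $v$. So $v$ is not among the first $\Delta_i$ slots of its window, and
\begin{equation}\label{eq:same}
\ceil{(v-\Delta_i)/T_i}=\ceil{v/T_i}\qquad\text{for all } v\in A_i .
\end{equation}
By Section~\ref{sec:proof} with $c_0$ in place of $C_n$, the $c_0$-th slot of $A_0$ is $c_{n-1}$, and by \eqref{eq:same} it solves \eqref{eq:shift}.

Let $u$ be any solution. The slots up to $u$ that $\tau_i$ takes belong to $A_i$, so by \eqref{eq:same} they lie in its first $\ceil{(u-\Delta_i)/T_i}$ windows. Hence at most $u-c_0$ of the first $u$ slots are taken, and $c_{n-1}\le u$.
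\end{proof}

\subsection{Arbitrary jitter}

For general jitters the windows of different tasks are no longer aligned. Each window of $\tau_i$ still keeps $S_i$ free slots, so the only change to \eqref{eq:int} is an offset $\rho_i$. Define $G_{n-1}(t)=t$ for $t\in\Z$ and, for $i=n-1,\dots,1$,
\begin{equation}\label{eq:G}
\rho_i=G_i(-J_i),\qquad
G_{i-1}(t)=\max\bigl\{G_i(t)-C_iw_i(t),\ \rho_i+(w_i(t)-1)S_i\bigr\}.
\end{equation}

\begin{Thm}\label{thm:arb}
Assume \eqref{eq:ass}, and let $J_1,\dots,J_{n-1}$ be non-negative integers. Put
\[
c_0=C_n,\qquad c_i=c_{i-1}+C_i\ceil{(c_{i-1}-\rho_i)/S_i}\qquad(1\le i\le n-1).
\]
Then $c_{n-1}$ is the least solution of \eqref{eq:jit}. It can be computed with $\mathcal O(n^2)$ arithmetic operations on integers.
\end{Thm}

\begin{proof}
Repeat the construction of Section~\ref{sec:proof} with $A_{n-1}=\Z$, where window $k\in\Z$ of $\tau_i$ is now $\{t\in\Z: w_i(t)=k\}$. Suppose that for each $j>i$ the set of slots taken by $\tau_j$ has period $T_j$. Then $A_i$ has period $T_i$, and any $T_i$ consecutive slots contain $C_i+S_i$ of its elements. So $\tau_i$ can take its slots, it leaves $S_i$ in each window, and the set that it takes has period $T_i$. By induction this holds for all $i$.

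Give a slot $t\in A_i$ the \emph{position}
\[
N_i(t)=t-\sum_{j=i+1}^{n-1}C_jw_j(t).
\]
Between two slots $u<v$ of $A_i$, each $\tau_j$ with $i<j<n$ takes exactly $C_j(w_j(v)-w_j(u))$ slots. Hence consecutive slots of $A_i$ have consecutive positions, and $N_i$ is an increasing bijection from $A_i$ to $\Z$.

We show by downward induction that $G_i(t)$ is the position of the last slot of $A_i$ not exceeding $t$. This is clear for $i=n-1$. Assume it for some $i\ge1$. Window $0$ of $\tau_i$ ends at $-J_i$, so the slots of $A_i$ in window $k$ have the positions
\[
\rho_i+(k-1)(C_i+S_i)+1,\ \dots,\ \rho_i+k(C_i+S_i).
\]
Passing to $A_{i-1}$ deletes the first $C_i$ of these and lowers the others by $kC_i$. The slots of $A_{i-1}$ in window $k$ thus have the positions
\begin{equation}\label{eq:range}
\rho_i+(k-1)S_i+1,\ \dots,\ \rho_i+kS_i .
\end{equation}
Let $t$ lie in window $k$, and let $h$ be the number of slots of $A_i$ in this window that do not exceed $t$. Then $G_i(t)=\rho_i+(k-1)(C_i+S_i)+h$, and the last slot of $A_{i-1}$ not exceeding $t$ has position $\rho_i+(k-1)S_i+\max\{h-C_i,0\}$. By \eqref{eq:G} this is $G_{i-1}(t)$, which completes the induction.

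Let $f$ be the slot of $A_0$ with $N_0(f)=C_n$. This equality says that $f$ solves \eqref{eq:jit}. If $N_{i-1}(f)=c_{i-1}$, then \eqref{eq:range} gives $w_i(f)=\ceil{(c_{i-1}-\rho_i)/S_i}$, and so $N_i(f)=c_i$. Therefore $f=N_{n-1}(f)=c_{n-1}$. For any solution $t$, \eqref{eq:G} gives $G_0(t)\ge t-\sum_{i<n}C_iw_i(t)=C_n$, and hence $t\ge f$.

Finally, compute $\rho_{n-1},\dots,\rho_1$ in this order. The value $\rho_i=G_i(-J_i)$ takes $n-1-i$ applications of \eqref{eq:G}, and these involve only offsets that are already known. The total is $\mathcal O(n^2)$ operations.
\end{proof}

\section{Conclusions}

The iteration of Nguyen, Grass and Jansen follows one free slot while the slots of the higher-priority tasks are put back, longest period first. Harmonicity is needed only to make the number of free slots the same in all windows of a task. This property survives when the windows are shifted, which is why the count extends to release jitter. We leave open whether the offsets in Theorem~\ref{thm:arb} can be computed with fewer than quadratically many operations.

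\begin{thebibliography}{99}

\bibitem{Aud} N.~Audsley, A.~Burns, M.~Richardson, K.~Tindell and A.~J. Wellings. Applying new scheduling theory to static priority pre-emptive scheduling. \emph{Software Engineering Journal}, 8(5):284--292, 1993.

\bibitem{Bon} V.~Bonifaci, A.~Marchetti-Spaccamela, N.~Megow and A.~Wiese. Polynomial-time exact schedulability tests for harmonic real-time tasks. In \emph{Proc.\ RTSS}, 2013.

\bibitem{DJ} M.~A. Deppert and K.~Jansen. The power of duality: Response time analysis meets integer programming. arXiv:2210.02361.

\bibitem{DJK} M.~A. Deppert, K.~Jansen and K.-M. Klein. Fuzzy simultaneous congruences. arXiv:2002.07746.

\bibitem{ER} F.~Eisenbrand and T.~Rothvo\ss. Static-priority real-time scheduling: Response time computation is NP-hard. In \emph{Proc.\ RTSS}, 2008.

\bibitem{JP} M.~Joseph and P.~Pandya. Finding response times in a real-time system. \emph{The Computer Journal}, 29(5):390--395, 1986.

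\bibitem{LL} C.~L. Liu and J.~W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. \emph{Journal of the ACM}, 20(1):46--61, 1973.

\bibitem{MS} P.~Meumeu Yomsi and Y.~Sorel. Extending rate monotonic analysis with exact cost of preemptions for hard real-time systems. In \emph{Proc.\ ECRTS}, 2007.

\bibitem{NGJ} T.~H.~C. Nguyen, W.~Grass and K.~Jansen. Exact polynomial time algorithm for the response time analysis of harmonic tasks with constrained release jitter. arXiv:1912.01161, 2019.

\bibitem{NGJ2} T.~H.~C. Nguyen, W.~Grass and K.~Jansen. Exact polynomial time algorithm for the response time analysis of harmonic tasks. In \emph{Proc.\ IWOCA}, 2022.

\bibitem{Xu} Y.~Xu, A.~Cervin and K.-E. \AA rz\'en. Harmonic scheduling and control co-design. In \emph{Proc.\ RTCSA}, 2016.

\end{thebibliography}
\end{document}
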